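# Which Graphs Are Homophilic? A Uniqueness Theorem for Homophily Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Homophily measures disagree even on whether a given graph is homophilic at all. Previous works listed desirable properties and constructed a measure having them, but did not determine what these properties force. We show that three requirements determine the boundary between homophily and heterophily: constant baseline, weak monotonicity, and the *randomization monotonicity* proposed by Mironov and Prokhorenkova. Under a smoothness condition, every such measure calls an undirected graph homophilic exactly when its class transition matrix has trace greater than one. The same boundary is forced, with no smoothness, by consistency under disjoint unions. For directed graphs, the possible boundaries form a one-parameter family. Consequently, none of these measures can be continuous, and up to scale there is only one monotone "observed minus expected" measure for undirected graphs. Finally, without smoothness, strict monotonicity and randomization monotonicity imply that every graph is arbitrarily close to a homophilic one.

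## 1 Introduction

A graph with labeled nodes is called *homophilic* if equal labels are adjacent more often than chance would suggest, and *heterophilic* if they are adjacent less often. This distinction is used to describe social networks and to organize benchmarks in graph machine learning. With two classes, its meaning is clear. With more classes, some may prefer internal edges while others avoid them, and a *homophily measure* has to weigh them against each other.

Platonov et al. [1] proposed choosing among measures by their formal properties. Mironov and Prokhorenkova [2] then constructed *unbiased homophily*, which has all of these properties and is continuous. Their work leaves three questions open. First, they do not claim uniqueness, so another good measure might classify graphs differently. Second, the properties are contradictory for directed graphs. Third, as a way forward they suggest *randomization monotonicity*: random rewiring should move a graph towards the neutral value. Which measures have this property was not determined.

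We show that randomization monotonicity leads to uniqueness. For each class, compute the fraction of its edge endpoints whose edges stay inside the class, and add up these fractions. We prove that every sufficiently smooth measure with constant baseline, weak monotonicity, and randomization monotonicity calls a graph homophilic if and only if this sum exceeds one. No formula for the measure is assumed. In particular, we do not assume that it is a sum over classes or that it depends continuously on the class degrees.

This result also limits what a measure can achieve. The forced boundary gives a tiny class as much influence as a large one, which rules out continuity. Thus, the lack of monotonicity of adjusted homophily, and a rewiring paradox that we exhibit for unbiased homophily, cannot both be removed by any continuous measure that is smooth in our sense.

We then turn to directed graphs in which every class has incoming and outgoing edges. Here exactly one free parameter remains, and it is the same for all graphs and all numbers of classes.

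To sum up, we describe all boundaries between homophily and heterophily that these requirements allow, and we give measures attaining each of them.

## 2 Background on Homophily Measures

As in [2], we consider edge-wise scale-invariant measures of weighted graphs. A graph is represented by its *class adjacency matrix* $C=(c_{ij})$, where the real number $c_{ij}\ge 0$ is the weight of the edges from class $i$ to class $j$. An undirected edge is counted in both directions, so $C$ is then symmetric. Let $a_i$ and $b_i$ be the row and column sums (the *class degrees*), let $N=\sum_i a_i$, and let $\tau(C)=1-\operatorname{tr}C/N$ be the fraction of heterophilic edges.

Empty classes are ignored. We assume that there are $m\ge2$ nonempty classes and that each has $a_i,b_i>0$. The *fiber* of $(a,b)$ is the convex set of all class adjacency matrices with these degrees. Its relative interior contains $\mathrm{rand}(C)=ab^{\top}/N$, which describes a graph whose edges are independent of labels. Until Section 5, graphs are undirected, so $a=b$.

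Throughout the paper, a *measure* is a real function $h$ that is defined for every number of classes and is unchanged by scaling $C$, renaming classes, or adding empty classes. We also require *constant baseline*, shifted so that $h(\mathrm{rand}(C))=0$. We say that $h$ calls $C$ homophilic if $h(C)>0$ and heterophilic if $h(C)<0$.

**Adjusted homophily** [1, 3] is given, for $N=1$, by
$$h_{adj}=\frac{\sum_i c_{ii}-\sum_i a_i^2}{1-\sum_i a_i^2}.$$

**Unbiased homophily** [2] is given, for $N=1$, by
$$h_{unb}=\frac{(\sum_i\sqrt{c_{ii}})^2-1}{(\sum_i\sqrt{c_{ii}})^2+1-2\sum_i c_{ii}}.$$

**Excess trace** is our name for
$$g(C)=\sum_i\frac{c_{ii}}{a_i}-1 .$$
This quantity is classical. The ratio $g/(m-1)$ is the index of Gupta, Anderson, and May [4], and it is equivalent to the trace index of mobility [5] and to balanced accuracy. Newman [3] criticized it for overweighting small classes. Our contribution is the proof that its sign is forced.

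Properties of particular indices are checked in [1, 6]. Gösgens et al. [7] describe a large family of good binary classification measures and propose symmetric balanced accuracy for the multiclass case. The closest characterizations we know concern assortative matching [8, 9]. They work with a fixed number of types and characterize other indices, for example through identities for the value on a pooled population. Our main theorems use only comparisons of values, and uniqueness comes from comparing graphs with different numbers of classes.

## 3 Desirable Properties of Homophily Measures

Write $C\preceq C'$ if $C'$ is obtained from $C$ by adding homophilic edges and removing heterophilic ones. That is, after padding with empty classes, $c_{ii}\le c'_{ii}$ for all $i$ and $c_{ij}\ge c'_{ij}$ for $i\neq j$. We write $\oplus$ for the block-diagonal sum.

**Property 1.** *Weak monotonicity* requires $h(C)\le h(C')$ whenever $C\preceq C'$. *Strict monotonicity* additionally requires a strict inequality for $C\ne C'$, unless both matrices have $\tau=0$ or both have $\tau=1$.

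*Maximal* and *minimal agreement* [1, 2] require that $h$ attains its maximum exactly when $\tau=0$ and its minimum exactly when $\tau=1$. Together with the monotonicity of [1, 2], they imply strict monotonicity. Our uniqueness theorems need only the weak version.

**Example.** The matrix $\left(\begin{smallmatrix}4&4\\4&4\end{smallmatrix}\right)$ is neutral. Add one heterophilic edge between two new classes. Adjusted homophily rises from $0$ to $7/97$, so the graph becomes homophilic.

**Property 2** [2]. Let $C_\epsilon=(1-\epsilon)C+\epsilon\,\mathrm{rand}(C)$. *Randomization monotonicity* requires, for $0<\epsilon\le1$, that $0\le h(C_\epsilon)<h(C)$ if $h(C)>0$, and that $h(C)<h(C_\epsilon)\le0$ if $h(C)<0$.

**Example.** Let $C=\left(\begin{smallmatrix}0&8\\8&0\end{smallmatrix}\right)\oplus I_2$. Then $h_{unb}(C)=-7/9$, but $h_{unb}(C_{0.9})\approx0.04$. Random rewiring turns a strongly heterophilic graph into a homophilic one.

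**Property 3.** *Regularity* requires that the restriction of $h$ to each fiber is continuous, and is differentiable at $\mathrm{rand}(C)$ with a nonzero differential.

This is our smoothness condition, and both $h_{adj}$ and $h_{unb}$ satisfy it. It concerns fixed class degrees only. In contrast, *continuity* [2] requires $h$ to be continuous on $m\times m$ matrices for each $m$, including the points where a class becomes empty.

The next property is an alternative to Properties 2 and 3 that involves no smoothness.

**Property 4.** *Union consistency* requires that $h$ is not identically zero on any fiber, and that the following holds. If $C,C'$ lie in one fiber and $h(C)h(C')\ge0$, then $h(tC+(1-t)C')$ has the sign of $h(C)+h(C')$ for $0<t<1$.

For instance, if two homophilic graphs have the same class degree distribution, their disjoint union must be homophilic. This property is modeled on Young's consistency axiom for voting rules [10].

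## 4 The Boundary Between Homophily and Heterophily

### 4.1 Uniqueness

The following theorem is our main result. It is proved in Appendix A.

**Theorem 4.1.** *Let $h$ be a weakly monotone measure for undirected graphs. Suppose that*

*(i) $h$ is regular and has randomization monotonicity, or*

*(ii) $h$ is union consistent.*

*Then $h(C)>0$ if $\sum_i c_{ii}/a_i>1$, and $h(C)<0$ if $\sum_i c_{ii}/a_i<1$. In case (i), also $h(C)=0$ if $\sum_i c_{ii}/a_i=1$.*

**Interpretation.** The matrix $(c_{ij}/a_i)$ describes how the label changes along a random edge, and $g$ is the sum of its eigenvalues with one trivial eigenvalue $1$ removed. By the Cauchy–Schwarz inequality, $h_{unb}>0$ implies $g>0$. The converse fails. Since the differential of $h_{unb}$ at $\mathrm{rand}(C)$ is a positive multiple of $g$, every graph with $h_{unb}<0<g$ shows the rewiring paradox above.

The next two corollaries are proved in Appendix C.

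**Corollary 4.2.** *No measure satisfying the assumptions of Theorem 4.1 is continuous. In case (i), no such measure is strictly monotone.*

Thus, no regular measure has randomization monotonicity together with the properties of [2], even on undirected graphs.

A common way to construct a measure is to take a weighted edge count, subtract its expected value, and divide by a function of the class degrees. Such a measure is affine on fibers. Only one of them is monotone.

**Corollary 4.3.** *A weakly monotone measure that is affine and nonconstant on every fiber equals $\gamma g$ for a single constant $\gamma>0$.*

### 4.2 A Measure Attaining the Boundary

Excess trace lacks maximal agreement, since it equals $m-1$ when $\tau=0$. By Corollary 4.3, no degree-dependent normalization can repair this while keeping monotonicity. A nonlinear correction works. Define
$$h_{tr}=g\ \text{ if } g\le0,\qquad h_{tr}=\frac{g(\tau+g)}{\tau+g(\tau+g)}\ \text{ if } g>0. \tag{1}$$

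**Proposition 4.4.** *The measure $h_{tr}$ is weakly monotone, regular, and union consistent. It has randomization monotonicity, and it has maximal and minimal agreement with values $1$ and $-1$.*

This proposition and the two results below are proved in Appendix D.

### 4.3 Measures Without Regularity

Regularity cannot be dropped from case (i). Let $\delta_i=c_{ii}/a_i-a_i/N$ and $F=\sum_i\min(\delta_i,2\delta_i)$. Define $h_{kink}$ as $F/(F+\tau)$ if $F>0$, as $F/(|F|+1-\tau)$ if $F<0$, and as $0$ if $F=0$. It is negative on $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\oplus(2)$, where $g=0$.

**Proposition 4.5.** *The measure $h_{kink}$ has strict monotonicity, randomization monotonicity, and maximal and minimal agreement.*

So the properties of [2] other than continuity are compatible with randomization monotonicity. However, sensitivity to small classes remains unavoidable.

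**Theorem 4.6.** *Let $h$ be any measure with strict monotonicity and randomization monotonicity. For every $C$ and every $\eta>0$, one can add homophilic edges of total weight $\eta$, some of them in new classes, and obtain a matrix $C'$ with $h(C')>0$.*

Hence, if distance is the total weight of edited edges, such a measure is discontinuous at every heterophilic graph. The number of new classes grows as $\eta\to0$, so this notion of continuity is stronger than that of [2].

**Table 1:** Properties of homophily measures. An asterisk marks the exception from [2] when only one class has internal edges. Weak monotonicity of $h_{unb}$ always holds.

| | max and min agreement | monotonicity | randomization monotonicity | regularity | continuity |
|---|---|---|---|---|---|
| $h_{adj}$ | max only | ✗ | ✓ | ✓ | ✓ |
| $h_{unb}$ | ✓* | strict* | ✗ | ✓ | ✓ |
| $h_{tr}$ | ✓ | weak | ✓ | ✓ | ✗ |
| $h_{kink}$ | ✓ | strict | ✓ | ✗ | ✗ |

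## 5 Homophily for Directed Graphs

Both contradictions found in [2] use classes without incoming or without outgoing edges. Such matrices are outside our domain, and we require nothing of them. All definitions of Section 3 apply unchanged. For $\lambda\in[0,1]$, let
$$g_\lambda(C)=\sum_i\Big(\lambda\frac{c_{ii}}{a_i}+(1-\lambda)\frac{c_{ii}}{b_i}\Big)-1 .$$

**Theorem 5.1.** *Let $h$ be a weakly monotone measure for directed graphs that satisfies (i) or (ii) of Theorem 4.1. There is a unique $\lambda\in[0,1]$ such that $h(C)$ has the sign of $g_\lambda(C)$ whenever $g_\lambda(C)\neq0$. In case (i), the signs agree for all $C$.*

*Conversely, for every $\lambda\in[0,1]$, formula (1) with $g_\lambda$ in place of $g$ defines a measure with all the properties listed in Proposition 4.4.*

The first part is proved in Appendix B and the converse in Appendix D. Corollaries 4.2 and 4.3 also hold for directed graphs, with $g_\lambda$ in place of $g$.

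Reversing all edges exchanges $g_\lambda$ and $g_{1-\lambda}$. If $h$ is invariant under this reversal, then $\lambda=1/2$, and the boundary is again unique. When $C$ is read as a confusion matrix, $g_{1/2}>0$ says that the symmetric balanced accuracy of [7] exceeds its chance level $1/m$.

## 6 Conclusion

For regular measures, weak monotonicity and randomization monotonicity determine which undirected graphs are homophilic, and they leave one parameter for directed graphs. Union consistency leads to the same boundaries. Anyone choosing a regular measure therefore has to give up monotonicity, randomization monotonicity, or continuity. Adjusted homophily, unbiased homophily, and $h_{tr}$ represent these three choices.

Our proofs introduce auxiliary classes, so they do not apply to measures defined only for a bounded number of classes. We also leave open whether a non-regular measure can have randomization monotonicity together with all the properties of [2]. By Theorem 4.6, its continuity could not be uniform in the number of classes.

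## A Proof of Theorem 4.1

We first show that the boundary in each fiber is a hyperplane. To compare different fibers, we attach tiny classes, called *probes*. If the probes had negligible influence, the hyperplane could hardly depend on the class degrees, and we show that this contradicts monotonicity. The probes then provide a common scale for different fibers, which determines the hyperplanes.

Sections A.1, A.2, and A.4 apply to both directed and undirected graphs. In the undirected case, all matrices and directions are taken symmetric. We write $\langle W,C\rangle=\sum_{ij}W_{ij}c_{ij}$.

### A.1 Reduction to Hyperplanes

Call $h$ *separable* if each fiber carries a nonconstant affine function $L$ that vanishes at $R=ab^\top/N$ and such that $h(C)$ has the sign of $L(C)$ whenever $L(C)\ne0$. Since $R$ is in the relative interior of the fiber, we have the following elementary fact.

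**(P)** Let $L,L'$ be nonconstant affine functions on a fiber that vanish at $R$. If $L(C)>0$ implies $L'(C)\ge0$ for all $C$ with positive entries, then $L'$ is a positive multiple of $L$.

**Lemma A.1.** *Each of (i) and (ii) implies that $h$ is separable. In case (i), $L(C)=0$ implies $h(C)=0$.*

*Proof.* In case (i), let $L(C)$ be the differential of $h$ at $R$ applied to $C-R$. Suppose $L(C)>0$. Then $\varphi(t)=h(R+t(C-R))$ is positive for small $t>0$. By randomization monotonicity, $\varphi$ increases as long as it is positive. Being continuous, it has no first zero in $(0,1]$, so $h(C)>0$. The case $L(C)<0$ is symmetric. Every zero of $L$ is a limit of points of either sign, which gives the last claim.

In case (ii), we use a separation argument in the style of [10]. Replacing $h$ by $-h$ if necessary, take $C_+$ in the fiber with $h(C_+)>0$. The sets $\{h>0\}$ and $\{h\le0\}$ are convex and nonempty. So some nonconstant affine $L$ is nonnegative on the first and nonpositive on the second. The segment $(R,C_+]$ lies in the first set and $R$ lies in the second, so $L(R)=0$. Clearly, $L>0$ implies $h>0$, and $L<0$ implies $h\le0$. If $L(C)<0$ and $h(C)=0$, mixing $C$ with a little of $C_+$ gives a point with $L<0<h$, which is impossible. ∎

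From now on, we use only that $h$ is separable and weakly monotone. The letter $L$ always refers to the fiber of its argument.

**Lemma A.2.** *There is a unique $W$ with $L(C)=\langle W,C\rangle$, $Wb=0$, and $a^\top W=0$. It is invariant under permutations of the classes that preserve $(a,b)$. Its off-diagonal entries are nonpositive, and its diagonal entries are nonnegative.*

*Proof.* Take $N=1$. Write $L(C)=\langle U,C-R\rangle$ and put $W=(I-\mathbf 1a^\top)U(I-b\mathbf 1^\top)$. This matrix satisfies the three identities. It is unique because $D^{kl}=(e_k-a)(e_l-b)^\top$ has zero row and column sums and $\langle W,D^{kl}\rangle=W_{kl}$. By (P), a permutation preserving $(a,b)$ multiplies $W$ by a positive number. It also preserves the norm of $W$, so this number is $1$.

Suppose $W_{ij}>0$ for some $i\ne j$. Choose $\Gamma$ with zero diagonal and positive off-diagonal entries such that $\langle W,\Gamma\rangle>0$. The direction $D=\sum_{k\neq l}\Gamma_{kl}D^{kl}$ has the form $\Gamma+vb^\top+aw^\top$, with $v=w$ in the undirected case. Therefore, for a large constant $K$ and all small $t>0$,
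$$R+tD=(a+tv)(b+tw)^\top+t\Gamma-t^2vw^\top\ \preceq\ (1+Kt^2)(a+tv)(b+tw)^\top .$$
The right-hand side is a positive matrix of rank one, so $h(R+tD)\le0$. This contradicts $L(R+tD)=t\langle W,\Gamma\rangle>0$. The sign of the diagonal now follows from $Wb=0$. ∎

In particular, for two classes $L(C)$ has the sign of $c_{11}-a_1b_1/N$.

### A.2 Probe Classes

Fix $n\ge3$ and $M\ge1$. Let $C$ have $n$ classes, which we call *main*. Suppose $0<x<2\min(c_{12},c_{21})$ and $0\le p\le1$. We construct $C[x,p]$ as follows:

- subtract $(1-p)x/2$ from $c_{12}$ and from $c_{21}$;
- add $M$ probe classes, each with diagonal entry $px/M$;
- join each probe to each of the classes $1$ and $2$ with weight $(1-p)x/(2M)$ in both directions.

The main classes keep their degrees $(a,b)$, and each probe has in- and out-degree $x/M$. So the fiber does not depend on $p$. Also, $C\preceq C'$ implies $C[x,p]\preceq C'[x,p]$.

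Let $W$ be the matrix of this fiber, and let $V$ be its main block. Put $\sigma=\sum_{i\ne j}|V_{ij}|$ and $u=xW_{kk}$, where $k$ is any probe. Lemma A.2 gives $|W_{kj}|b_j\le u/M$ and $|W_{jk}|a_j\le u/M$ for every main class $j$. It also gives $\sigma+u>0$, since $W\neq0$.

Consider any $X$ in this fiber that has main block $A$, total probe diagonal $px$, and no edges between distinct probes. The bounds above give
$$L(X)=\langle V,A\rangle+pu+O(xu/M),\qquad Vb=O(xu/M),\qquad a^\top V=O(xu/M). \tag{2}$$
The constants depend only on $n$ and on a lower bound for the main degrees.

Call a matrix *hollow* if its diagonal is zero and all its other entries are positive. For hollow $H$, define
$$\theta(H,x)=\sup\{p\in[0,1]:h(H[x,p])\le0\}.$$

**Lemma A.3.** *We have $\theta(H,x)\ge1/(2M)$, and*
$$L(H[x,p])\le0\ \text{ for }p<\theta(H,x),\qquad L(H[x,p])\ge0\ \text{ for }p>\theta(H,x). \tag{3}$$
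*The value $\theta(H,x)$ is nondecreasing in the entries of $H$. As $x\to0$, it tends to a limit $\theta_{n,M}$ that does not depend on $H$.*

*Proof.* The function $\ell(p)=L(H[x,p])$ is affine, and $\ell(0)\le0$ because $H[x,0]$ has zero diagonal.

Modify $H[x,1/(2M)]$ by moving the whole probe diagonal to one probe. This probe gets diagonal entry $x/(2M)$ and weight $x/(4M)$ to and from each of the classes $1,2$. The other probes get zero diagonal and weights $x/(2M)$. The resulting matrix $X$ is in the same fiber, and $L(X)=\ell(1/(2M))$ by the symmetry of $W$. Deleting heterophilic edges from $X$ leaves a multiple of $\left(\begin{smallmatrix}0&1\\1&2\end{smallmatrix}\right)$, on which $h<0$. Hence $\ell(1/(2M))\le0$.

If $\ell(0)=0$, then $W$ vanishes on the support of $H[x,0]$. This gives $\sigma=0$ and $\ell(p)=pu$ with $u>0$, a contradiction. Thus $\ell<0$ on $[0,1/(2M))$, which proves the lower bound.

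If $\ell(p)>0$, then $\ell>0$ on $[p,1]$, so $\theta(H,x)\le p$. If $p>\theta(H,x)$, then $h(H[x,p])>0$, so $\ell(p)\ge0$. This proves (3).

Monotonicity in $H$ follows from weak monotonicity of $h$. For $s\ge1$, scale invariance gives $\theta(H,x/s)=\theta(sH,x)\ge\theta(H,x)$. So the limit exists and is unchanged by scaling $H$. Each hollow matrix is entrywise at least a positive multiple of any other, so all the limits coincide. ∎

### A.3 Probes Cannot Be Ignored

**Lemma A.4.** *In the undirected case, for every $n\ge4$ there is an $M$ with $\theta_{n,M}\le1/2$.*

*Proof.* We assume that $\theta_{n,M}>1/2$ and bound $M$ in terms of $n$. All implicit constants in this proof depend only on $n$.

Let $\alpha=\mathbf 1/n$. Let $\beta$ be the probability vector with $\beta_1=\beta_2=1/(4n)$ and all other coordinates equal. Both are degree vectors of hollow matrices. For $\beta$, put weight $\beta_1/(n-1)$ on every pair containing class $1$ or $2$, and spread the rest evenly over the other pairs.

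Since $n\ge3$, every vector in $\mathbb R^n$ is the vector of row sums of a real symmetric matrix with zero diagonal. Hence the segment $[\alpha,\beta]$ has a compact neighborhood $\mathcal K\subset\mathbb R^n$ in which each $a$ is the degree vector of a hollow matrix $H_a$ with off-diagonal entries at least some $c>0$.

*Step 1: the probes have small weight.* Compare $H_a$ with the hollow matrix whose off-diagonal entries all equal $c$. By Lemma A.3, $\theta(H_a,x)>1/2$ for all $a\in\mathcal K$ once $x$ is small enough. Then (2) and (3) at $p=1/2$ give $u/2\le O(\sigma)+O(xu)$. So $u=O(\sigma)$ and $\sigma>0$.

Normalize $W$ so that $\sigma=1$. Put $f_{ij}=e_i/a_i-e_j/a_j$ and
$$Q_{a,x}(A)=\sum_{i<j}|V_{ij}|\,a_ia_j\,f_{ij}^\top Af_{ij}.$$
By (2), $V_{ii}=\sum_{j\ne i}|V_{ij}|a_j/a_i+O(x/M)$. Thus, for $X$ as in (2) with $p=0$,
$$L(X)=Q_{a,x}(A)+O(x/M). \tag{4}$$

Consider the following two matrices with zero row sums:
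$$P=I-\mathbf 1\mathbf 1^\top/n,\qquad D=(e_1-\beta)(e_2-\beta)^\top+(e_2-\beta)(e_1-\beta)^\top .$$
Since $f_{ij}^\top Pf_{ij}\ge(1-1/n)\|f_{ij}\|^2$, the value $Q_{a,x}(P)$ is bounded below by a positive constant. So the ratio
$$\kappa(a,x)=Q_{a,x}(D)/Q_{a,x}(P)$$
is $O(1)$.

*Step 2: the ratio changes slowly.* Let $d\in[\alpha,\beta]$. Let $0\le y\le y'$ be vectors with coordinate sums $x$ and $2x$. We claim that
$$|\kappa(d+y,x)-\kappa(d+y',2x)|=O(x^2+x/M). \tag{5}$$

Let $\bar\kappa$ be the average of these two ratios. Put $A=dd^\top\pm\rho(D-\bar\kappa P)$, where the constant $\rho>0$ is small enough for $A$ to have positive entries. The row sums of $A$ are $d$. Form $X$ by adding $M$ probes with zero diagonal, each joined to each class $i$ with weight $y_i/M$. Form $X'$ from $A$ and $y'$ in the same way. Then $X'\preceq X$.

For $a=d+y$, we have $f_{ij}^\top d=-f_{ij}^\top y=O(x)$, so $Q_{a,x}(dd^\top)=O(x^2)$. By (4),
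$$L(X)=\pm\rho\,Q_{d+y,x}(P)\,\big(\kappa(d+y,x)-\bar\kappa\big)+O(x^2+x/M).$$
The same holds for $X'$ with $(d+y',2x)$, and the two leading terms have opposite signs. If (5) failed with a sufficiently large constant, one choice of the sign would give $L(X')>0>L(X)$. This contradicts weak monotonicity.

*Step 3: the ratio must change.* Let $x=1/T$ for a large integer $T$. For $t=0,\dots,T$, put
$$d_t=\alpha+tx(\beta-\alpha),\qquad \kappa_t=\kappa(d_t+2x\alpha,\,2x).$$
Apply (5) with $d=d_t$ and $y=x\alpha$, first for $y'=2x\alpha$ and then for $y'=x\alpha+x\beta$. Since $d_t+x\alpha+x\beta=d_{t+1}+2x\alpha$, we get $|\kappa_{t+1}-\kappa_t|=O(x^2+x/M)$. Summing over $t$ gives $|\kappa_T-\kappa_0|=O(x+1/M)$.

At $t=0$, the main degrees are equal, and hence so are the off-diagonal entries of $V$. On matrices with zero row sums, $Q$ is then a multiple of the trace. Therefore,
$$\kappa_0=\frac{\operatorname{tr}D}{n-1}=\frac{2(\|\beta\|^2-\beta_1-\beta_2)}{n-1}\ge\frac1{n(n-1)}.$$

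At $t=T$, each $f=f_{ij}$ satisfies $f^\top\beta=O(x)$. The product of its first two coordinates is nonpositive, since $f$ has just one positive and one negative coordinate. So $f^\top Df\le O(x)$, and $\kappa_T\le O(x)$.

Letting $T\to\infty$, we obtain $1/(n(n-1))\le O(1/M)$. This bounds $M$. ∎

### A.4 Only the Diagonal Matters

Call a list of degrees $(a,b)$ on $n\ge3$ classes *balanced* if its fiber contains a hollow matrix. We use the following construction.

**(B)** Take any nonempty list of positive pairs $(a_k,b_k)$, with $s=\sum a_k$ and $t=\sum b_k$. For any $\Lambda>0$, appending three classes with degrees $(\Lambda+t/3,\ \Lambda+s/3)$ gives a balanced list.

To see this, put a small equal weight on all ordered pairs of distinct listed classes. Spread their remaining out- and in-degrees evenly over the three new classes. The six remaining degrees of the new classes are equal and positive, so a triangle completes the matrix.

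**Lemma A.5.** *Suppose $\theta=\theta_{n,M}<1$, and let $(a,b)$ be balanced on $n$ classes.*

*(a) After a positive rescaling, $L(C)=\sum_kz_kc_{kk}-1$ for unique numbers $z_k=z_k(a,b)$. They satisfy*
$$\sum_kz_ka_kb_k=N. \tag{6}$$
*If two distinct classes $k,l$ have the same degrees, then $z_k=z_l\ge0$.*

*(b) Let $(a',b')$ be balanced on $n'\ge n$ classes, with $\theta_{n',M}=\theta$. Suppose it is obtained from $(a,b)$ by adding the degrees of a nonnegative matrix $B$ with zero diagonal. Then $z_k(a',b')\le z_k(a,b)$ for $k\le n$.*

*Proof.* (a) Normalize the probe fibers by $\sigma+u=1$. By (2), $V$ is bounded. Let $(\bar V,\bar u)$ be any limit point of $(V,u)$ as $x\to0$. Then $\bar Vb=0$ and $a^\top\bar V=0$. Along the corresponding sequence,
$$L(C[x,p])\to\langle\bar V,C\rangle+p\bar u.$$
Since $0<\theta<1$, (3) gives $\langle\bar V,H\rangle=-\theta\bar u$ for every hollow $H$ in the fiber. If $\bar u=0$, then $\sigma\to1$ and the left-hand side is negative, which is impossible. So $\bar u>0$ and $\bar V\ne0$.

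Let $C$ have positive entries and $\langle\bar V,C\rangle>0$. Then $h(C[x,0])>0$ for small $x$ in the sequence. Moreover,
$$C[x,0]\preceq C+\tfrac x2(e_1-e_2)(e_1-e_2)^\top,$$
and the right-hand side is in the fiber of $C$. So $L$ is nonnegative there, and $L(C)\ge0$ in the limit. By (P), $L$ is a positive multiple of $\langle\bar V,\cdot\rangle$.

Hence $L$ takes a single negative value on all hollow matrices of the fiber. Rescale it so that this value is $-1$. The limit point was arbitrary, so whenever $c_{12},c_{21}>0$,
$$L(C[x,p])/u\ \to\ \theta L(C)+p\qquad(x\to0). \tag{7}$$

Call a matrix with zero row and column sums a *direction*. Perturbing a hollow matrix shows that $L$ is constant along all directions with zero diagonal. For distinct $i,j,k$, the direction $(e_k-e_i)(e_k-e_j)^\top$, symmetrized in the undirected case, has diagonal $e_k$. This gives the formula for $L$ and the uniqueness of the $z_k$.

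Equation (6) says that $L(R)=0$. Equal degrees give $z_k=z_l$ by symmetry. Finally, $z_k+z_l=(e_k-e_l)^\top W(e_k-e_l)\ge0$ by Lemma A.2, where $W$ now belongs to $(a,b)$.

(b) Write $z_k'=z_k(a',b')$ and suppose $z_k'>z_k$. For small $\epsilon>0$, perturb a hollow matrix to get $C$ in the fiber of $(a,b)$ with diagonal $\epsilon e_k$ and positive off-diagonal entries. Put $C'=C+B\preceq C$. Choose $p\in(0,1)$ with
$$\theta(1-\epsilon z_k')<p<\theta(1-\epsilon z_k).$$
By (7), $L(C'[x,p])>0>L(C[x,p])$ for small $x$. This contradicts weak monotonicity. ∎

### A.5 Completing the Proof

Let $C$ be symmetric, with $m$ classes, degrees $a$, and total weight $N$. By (B), there is a hollow matrix $B$ with degrees $(a,N,N,N)$. The matrix $C\oplus B$ has degrees $d=(a,a,N,N,N)$, which are also balanced by (B). Put $n=2m+3$, and choose $M$ by Lemma A.4, so that Lemma A.5 applies.

Each class $k$ of $C$ has a twin $k'$ of the same degree in $B$. For $0<\eta<a_k$, let $d^\eta$ be $d$ with the degrees of $k$ and $k'$ replaced by $\eta$. This list is balanced by (B), and $d$ is obtained from it by adding edges between $k$ and $k'$. So $z_l(d)\le z_l(d^\eta)$ for all $l$. Subtracting (6) for $d^\eta$ from (6) for $d$ gives
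$$2a_k^2\,z_k(d)-2\eta^2z_k(d^\eta)\ \ge\ 2(a_k-\eta).$$
Since $z_k(d^\eta)\ge0$, letting $\eta\to0$ gives $z_k(d)\ge1/a_k$.

Therefore $L(C\oplus B)\ge g(C)$. If $g(C)>0$, then $h(C)\ge h(C\oplus B)>0$, and so $L(C)\geq0$. By (P), $L$ is a positive multiple of $g$ on every fiber. Together with Lemma A.1, this proves Theorem 4.1. ∎

## B Proof of Theorem 5.1

By Lemma A.1, $h$ is separable. Its restriction to symmetric matrices is also separable, with the matrix $(W+W^\top)/2$, which is nonzero by the sign conditions of Lemma A.2. By Appendix A, $h$ has the sign of $g$ on symmetric matrices with $g\neq0$.

Take $M=2$ and a symmetric hollow $H$. Then $g(H[x,p])=2p-1$, so $\theta(H,x)=1/2$. By the directed case of Lemma A.3, $\theta_{n,2}=1/2$ for every $n\ge3$. Thus Lemma A.5 applies to all balanced lists, and its part (b) applies across different numbers of classes.

For lists of degrees $\mathcal A$ and $\mathcal B$, let $\mathcal A\sqcup\mathcal B$ be their concatenation. If both are balanced, so is $\mathcal A\sqcup\mathcal B$. Indeed, take the block sum of two hollow matrices, put a small equal weight on all entries between the blocks, and compensate by uniformly decreasing the off-diagonal entries within each block.

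Lemma A.5(b) gives $z_k(\mathcal A\sqcup\mathcal B)\le z_k(\mathcal A)$ for the classes of $\mathcal A$, and likewise for those of $\mathcal B$. Multiply these inequalities by $a_kb_k$ and add them. By (6), both sides equal the total weight, so every inequality is an equality.

Consequently, two classes with equal degrees have the same nonnegative coefficient, even if they belong to different balanced lists. By (B), every positive pair of degrees occurs in a balanced list. Hence there is a function $\phi\ge0$ on $(0,\infty)^2$ such that, for every balanced list,
$$z_ka_kb_k=\phi(a_k,b_k),\qquad \sum_k\phi(a_k,b_k)=N .$$

Apply (B), with the same $\Lambda$, to the two pairs $(s,t),(s',t')$ and to the single pair $(s+s',t+t')$. The appended classes and the total weights are the same, so
$$\phi(s+s',t+t')=\phi(s,t)+\phi(s',t').$$
A nonnegative additive function on $(0,\infty)^2$ is linear with nonnegative coefficients. Since $\sum_k\phi(a_k,b_k)=N$, these coefficients sum to one. So $\phi(s,t)=(1-\lambda)s+\lambda t$ for some $\lambda\in[0,1]$, which means that $L=g_\lambda$ on all balanced fibers.

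Now let $C$ be arbitrary, and let $B$ be the symmetric hollow $3\times3$ matrix with degrees $(N,N,N)$. By (B), the degrees of $C\oplus B$ are balanced. Also, $g_\lambda(C\oplus B)=g_\lambda(C)$. Thus $g_\lambda(C)>0$ implies $h(C)\ge h(C\oplus B)>0$. Fact (P) and Lemma A.1 now give the claims about signs.

Finally, on a three-class fiber with $a\ne b$, the functions $g_0$ and $g_1$ are linearly independent. So $\lambda$ is unique by (P). ∎

## C Proofs of the Corollaries

Both proofs also work for directed graphs, with $g_\lambda$ in place of $g$.

**Corollary 4.2.** Let $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. We have $g(J)=-1$ and $g(J\oplus\epsilon I_2)=1$ for all $\epsilon>0$. So $h(J)<0<h(J\oplus\epsilon I_2)$, and $h$ is not continuous.

Let $R=\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$. Then $g(R\oplus J)=0$. In case (i), this gives $h(R\oplus J)=0=h(R)$, which violates strict monotonicity. ∎

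**Corollary 4.3.** Such a measure is union consistent. By the theorem and (P), $h=\gamma(\mathcal A)\,g$ on the fiber of each list $\mathcal A$, with $\gamma(\mathcal A)>0$.

Let $\mathcal B$ be balanced, with hollow matrix $B$. For $C$ in the fiber of $\mathcal A$, we have $h(C\oplus B)\le h(C)$ and $g(C\oplus B)=g(C)$. Since $g$ takes both signs on this fiber, $\gamma(\mathcal A\sqcup\mathcal B)=\gamma(\mathcal A)$.

If $\mathcal A$ is also balanced, exchanging the roles gives $\gamma(\mathcal A)=\gamma(\mathcal B)$. By (B), every $\mathcal A$ has a balanced $\mathcal B$ for which $\mathcal A\sqcup\mathcal B$ is balanced. So $\gamma$ is constant. ∎

## D Remaining Proofs

### D.1 Proposition 4.4 and the Converse in Theorem 5.1

We write $g$ for $g_\lambda$, which covers both cases. Constant baseline and the required invariances are immediate.

**Weak monotonicity.** The ratios $c_{ii}/a_i$ and $c_{ii}/b_i$, taken as zero for an empty class, are nondecreasing along $\preceq$. The fraction $\tau$ is nonincreasing. For $g>0$, formula (1) equals $G/(1+G)$ with $G=g+g^2/\tau\in(0,\infty]$. The claim follows.

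**Randomization monotonicity.** We have $g(C_\epsilon)=(1-\epsilon)g(C)$ and $\tau(C_\epsilon)=(1-\epsilon)\tau(C)+\epsilon\tau(R)$, where $R=\mathrm{rand}(C)$ and $0<\tau(R)<1$. So if $g(C)\ne0$, both $|g|$ and $|g|/\tau$ strictly decrease, and the sign of $g$ is not reversed.

**Agreement.** The value is $-1$ exactly when the diagonal is zero. If $\tau=0$, then $g=m-1>0$ and the value is $1$. Otherwise, it is less than $1$.

**Regularity and union consistency.** Formula (1) is continuous on each fiber, since $g$ and $\tau$ never vanish together. Near $R$, it equals $g+O(g^2)$. Its sign is that of the nonconstant affine function $g$. ∎

### D.2 Proposition 4.5

We have $F(C_\epsilon)=(1-\epsilon)F(C)$. Also, $F=m-1$ if $\tau=0$, and $F=-2$ if $\tau=1$. Constant baseline, agreement, and randomization monotonicity follow as above.

For monotonicity, put $w_k=1$ if $\delta_k\ge0$ and $w_k=2$ otherwise. Let $\bar w=\sum_kw_ka_k/N$ and $r_k=Nc_{kk}/a_k^2$. When one edge weight varies and all classes stay nonempty, $F$ is locally Lipschitz. Wherever it is differentiable, its derivative can be computed with the $w_k$ held fixed.

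**Heterophilic edges.** Increasing $c_{ij}=c_{ji}$ gives
$$N\dot F=2\bar w-w_i(1+r_i)-w_j(1+r_j)\le2\bar w-4\le0,$$
because $w_k(1+r_k)\ge2$. If $F=0$, some $\delta_k$ is nonnegative, so $\bar w<2$ and $\dot F<0$.

**Homophilic edges.** With $s=a_i/N$, increasing $c_{ii}$ gives
$$N\dot F=w_i\Big(\frac{1-c_{ii}/a_i}{s}-1\Big)+\bar w .$$
If $w_i=2$, then $c_{ii}/a_i<s$ and $\bar w\ge1+s$, so $N\dot F>(1-s)(2/s-1)>0$. If $w_i=1$, then $N\dot F\ge\bar w-1\ge0$. Here $\dot F=0$ requires $c_{ii}=a_i$ and all $\delta_k\ge0$, in which case $F>0$.

Creating a class through heterophilic edges changes $F$ continuously. Creating it through homophilic edges makes $F$ jump up by $1$.

Thus, if $C\preceq C'$ and $C\ne C'$, then $F(C)\le F(C')$, and these values are not both zero. Outside the two exceptions in Property 1, we also have $\tau(C')<\tau(C)$. The definition of $h_{kink}$ now gives $h_{kink}(C)<h_{kink}(C')$. ∎

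### D.3 Theorem 4.6

For a symmetric matrix $X$ with degrees $d$ and total weight $N$, put $r_{ij}=NX_{ij}/(d_id_j)$ and $q_{ij}=r_{ii}+r_{jj}-2r_{ij}$.

We first show that $h(X)\ge0$ if $q_{ij}>0$ for all $i\ne j$. Let $Y=tX+(1-t)\,\mathrm{rand}(X)$. For small $t>0$ and $i\ne j$,
$$Y_{ii}Y_{jj}-Y_{ij}^2=(d_id_j/N)^2\,\big(tq_{ij}+O(t^2)\big)>0 .$$
So $Y$ is obtained from the rank-one matrix $(\sqrt{Y_{ii}Y_{jj}})_{ij}$ by deleting heterophilic edges, and $h(Y)>0$. Randomization monotonicity then excludes $h(X)<0$.

Now take $C$ and add $\eta/(2m)$ to each diagonal entry. We keep the notation $c_{ij}$ and $a_i$ for the result. Choose $d_i>a_i$ growing so quickly that $c_{ii}d_j/d_i>2c_{ij}$ for all $i<j$. Put $S=\sum_i(d_i-a_i)+\eta/2$.

Form $X$ by adding $M>4S/\eta$ new classes. Each has diagonal entry $\eta/(2M)$ and is joined to each old class $i$ with weight $(d_i-a_i)/M$. The old classes now have degrees $d_i$, and the new ones have degree $S/M$.

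For two old classes, $q_{ij}>0$ by the choice of $d$. For two new classes, $q_{kl}>0$ because $r_{kl}=0$. For an old class $i$ and a new class $k$,
$$r_{kk}=\frac{N\eta M}{2S^2}>\frac{2N}{S}\ge2r_{ik},$$
so $q_{ik}>0$. Hence $h(X)\ge0$.

Deleting all edges between old and new classes strictly increases $h$. The resulting matrix $C'$ differs from the original one only by added diagonal entries of total weight $\eta$. ∎
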